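# Reduction from Cost-sensitive Multiclass Classification to Binary Classification in log log K Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are structured objects, the number of classes $K$ can be exponential in the number $m$ of base costs. Existing reductions to binary classification then lose either a polynomial factor in $K$ or a square root of the binary regret. We determine how many rounds of training are needed to avoid both losses. For every label set, $R$ rounds give a linear regret bound with ratio $\mathrm{poly}(m)\,K^{32/2^R}$. For multi-label classification with pairwise costs, every $R$-round reduction has ratio at least $K^{\Omega(2^{-R})}/\mathrm{poly}(m)$, whatever its subtasks and running time. Together, the two bounds fix the required number of rounds up to an additive constant. We also give an $O(\log m)$-round reduction whose ratio and training time per example are both polynomial in $m$. For fixed $R$, the best exponent of the binary regret that allows a polynomial constant is $1-2^{-R}$.

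**Keywords:** cost-sensitive classification, one-versus-one, regret transform, adaptivity

## 1. Introduction

In tagging, ranking and routing, a prediction is assembled from many parts, and its cost is a sum of charges for those parts. Each such application is a cost-sensitive classification task. Its cost vectors are described by a moderate number $m$ of base costs, while its number of classes $K$ is astronomical. A reduction to binary classification is informative here only if its guarantee depends on $m$ rather than on $K$.

Existing guarantees are of two kinds. The first kind is linear in the binary regret but polynomial in $K$. The cost-sensitive one-versus-one algorithm (CSOVO; Lin, 2014) compares all pairs of labels in one round of training and loses a factor of order $K^2$. The filter tree (Beygelzimer et al., 2009) loses $K/2$ and uses $\lceil\log_2K\rceil$ rounds. Lin (2014) poses scaling with $K$ as the main open direction, and Yang et al. (2016) approach it in practice by sampling pairs of labels.

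The second kind of guarantee takes a square root of the base regret, as in sensitive error correcting output codes (Langford and Beygelzimer, 2005). Estimating the base costs by probing (Langford and Zadrozny, 2005) or by least squares (Ramaswamy et al., 2013; Osokin et al., 2017) gives such a bound with no dependence on $K$. Linear bounds are also known for special surrogate losses (Frongillo and Waggoner, 2021; Cao et al., 2025; Mohri and Zhong, 2026), but those losses cannot be handed to an arbitrary binary learner.

Later subtasks can be improved by letting them depend on earlier classifiers. This adaptivity is costly, because the rounds cannot be trained in parallel (Beygelzimer et al., 2016). We show what it buys: *in the worst case, each additional round takes a square root of the dependence on $K$, and no reduction does better.* Table 1 summarizes the results. In particular, about $\log_2\log K$ rounds are sufficient for a linear bound with a ratio polynomial in $m$, and they are necessary for a natural multi-label task.

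**Table 1:** regret bounds in terms of the binary regret $r$

| reduction | rounds | bound |
|---|---|---|
| CSOVO | $1$ | $K^2\,r$ |
| filter tree | $\lceil\log_2K\rceil$ | $(K/2)\,r$ |
| probing the base costs | $1$ | $\mathrm{poly}(m)\sqrt r$ |
| Theorem 7 | $R$ | $\mathrm{poly}(m)\,K^{32/2^R}\,r$ |
| Theorem 8 (polynomial-time training) | $4\log_2m+O(1)$ | $\mathrm{poly}(m)\,r$ |
| Theorem 9 (lower bound) | $R$ | $K^{2^{-R}/4}\,r/\mathrm{poly}(m)$ |

Our algorithms borrow from work on deciding exponentially many linear inequalities with few exact tests (Meyer auf der Heide, 1984; Frank and Tardos, 1987; Kane et al., 2019). Used directly, those methods would need a new round for each adaptive step. We place all of their possible tests in a single round, accept an exponentially large error, and then remove that error by repeated square roots. Similar schedules of scales occur in parallel selection (Valiant, 1975) and batched bandits (Perchet et al., 2016).

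Section 2 fixes the setup, and Section 3 develops the iterated probing technique. Section 4 derives the two reductions. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Problem Setup

We write $(u)_+=\max(u,0)$. The symbol $\mathrm{poly}(m)$ denotes a polynomial that does not depend on the label set or on the number of rounds.

**Definition 1** *(decomposable cost-sensitive classification) The label space is a set $\mathcal Y\subseteq\{0,1\}^m$ of size $K$, where $m,K\ge2$. An example $(\mathbf x,\mathbf w)$, with $\mathbf w\in\mathbb R^m$ and $\|\mathbf w\|_1\le1$, is drawn from an unknown distribution $\mathcal D$. Predicting $\mathbf y$ costs $\langle\mathbf w,\mathbf y\rangle$. With $\theta(\mathbf x)=\mathbb E[\mathbf w\mid\mathbf x]$, the regret of a possibly randomized classifier $g$ is*

$$\mathrm{reg}(g)=\mathbb E\Big[\langle\theta(\mathbf x),g(\mathbf x)\rangle-\min_{\mathbf y\in\mathcal Y}\langle\theta(\mathbf x),\mathbf y\rangle\Big].$$

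Up to a constant shift, these cost vectors are the convex combinations of the base cost vectors $\mathbf y\mapsto\mathbf y[i]$ and $\mathbf y\mapsto1-\mathbf y[i]$. They are therefore decomposable in the sense of Lin (2014).

**Definition 2** *($R$-round reduction) In round $k=1,\dots,R$, the earlier predictions $f_1(\mathbf x,\cdot),\dots,f_{k-1}(\mathbf x,\cdot)$ determine a distribution over subtasks $j$ and a signed weight function $a_j(\mathbf w)$ for each subtask. We require $\mathbb E_j|a_j(\mathbf w)|\le1$ for every $\mathbf w$. An example $(\mathbf x,\mathbf w)$ and a random subtask $j$ yield a binary example with input $(\mathbf x,j)$, label $\operatorname{sign}a_j(\mathbf w)$ and weight $|a_j(\mathbf w)|$. A binary learner returns a classifier $f_k(\mathbf x,j)\in\{\pm1\}$, whose excess weighted error over the Bayes classifier is*

$$r_k=\mathbb E_{\mathbf x,j}\big(-f_k(\mathbf x,j)\,\mathbb E[a_j(\mathbf w)\mid\mathbf x]\big)_+ .$$

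*A possibly randomized decoder maps the predictions at $\mathbf x$ to a label $g(\mathbf x)$. Let $r=\sum_kr_k$. The reduction has ratio $C$ if $\mathrm{reg}(g)\le Cr$ for all $\mathcal D$ and all $f_1,\dots,f_R$.*

The definition covers CSOVO, weighted all-pairs (Beygelzimer et al., 2005), output codes and filter trees. It allows nonlinear weights and infinitely many subtasks.

A vector $\mathbf a\in[-1,1]^m$ defines the subtask with signed weight $\langle\mathbf a,\mathbf w\rangle$, which asks for the sign of $\langle\mathbf a,\theta\rangle$. We prove each upper bound for a fixed $\mathbf x$, with $\theta$ and $r_k$ denoting conditional quantities. Every bound is concave in $r$, so it can then be averaged over $\mathbf x$. If round $k$ is uniform over $T$ vectors, then

$$\text{a wrong answer on }\mathbf a\text{ implies }|\langle\mathbf a,\theta\rangle|\le Tr_k.\tag{1}$$

## 3. Iterated Probing

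We first recall why voting tolerates small mistakes (Landau, 1953; Ajtai et al., 2016).

**Lemma 3 (voting)** *Suppose that items have real values and that every pair is compared once. If no loser exceeds its winner by more than $\tau$, then an item with the most wins is within $2\tau$ of the maximum.*

**Proof** Let $v$ have the most wins, and suppose that $u$ beats $v$. Some item beaten by $v$ must beat $u$, since otherwise $u$ would have more wins than $v$. ∎

Probing (Langford and Zadrozny, 2005) estimates a number $t^*\in[-1,1]$ by learning to answer "is $t^*>s$?" for random thresholds $s$. Algorithm 1 repeats this, concentrating the thresholds around the previous estimate. For $\varepsilon\in(0,1/2]$, put

$$S=\lceil\log_{3/2}(2/\varepsilon)\rceil,\qquad\Lambda=2\ln(1+2/\varepsilon).$$

**Algorithm 1: Iterated Probing**

1. Let $t_0=0$.
2. For $k=1,\dots,J$:
   - (a) Train $f_k$ on thresholds $s\in[-1,1]$ drawn with density proportional to $1/(|s-t_{k-1}|+\varepsilon)$.
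   - (b) Start with $I=[-1,1]$ and repeat the following $S$ times. Draw $s$ uniformly from the middle third of $I$. Delete the left third of $I$ if $f_k(s)=+1$, and the right third otherwise.
   - (c) Let $t_k$ be the left endpoint of $I$.

The search in step 2(b) is run with fresh randomness whenever $t_k$ is needed. The classifiers do not see that randomness.

**Theorem 4 (one square root per round)** *Let $\eta_k=\mathbb E\,(-f_k(s)(t^*-s))_+$, with the expectation taken over $t_{k-1}$ and $s$ in step 2(a). Let $\beta=8S^2\Lambda\max_k\eta_k$ and $e_k=\mathbb E\,(|t_k-t^*|-2\varepsilon)_+$. For $J\ge1$,*

$$e_J\le3\beta^{1-2^{-J}}\qquad\text{and}\qquad e_J\le3\beta\,\varepsilon^{-2^{1-J}}.$$

**Proof** Fix $k$. Let $M$ be the set of thresholds with $|s-t^*|>\varepsilon$ on which $f_k$ is wrong, and let $\lambda$ be its Lebesgue measure.

Track $(\operatorname{dist}(t^*,I)-\varepsilon)_+$ during the search. It starts at zero. A step increases it by at most $|I|/3$, and only when the drawn threshold lies in $M$. That event has conditional probability at most $3\lambda/|I|$. The final interval has length at most $\varepsilon$, so $e_k\le S\lambda$.

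Next, put $v=\max(\varepsilon,\lambda/4)$ and $X=(|t_{k-1}-t^*|-2\varepsilon)_+$. A subset of $M$ of measure at least $\lambda/2$ satisfies $|s-t^*|\ge v$. On that subset,

$$\frac{|s-t^*|}{|s-t_{k-1}|+\varepsilon}\ge\frac{v}{v+X+3\varepsilon}\ge\frac1{4+X/v}.$$

The normalizing constant of the density is at most $\Lambda$. Since $M$ does not depend on $t_{k-1}$, Jensen's inequality gives $\eta_k\ge\lambda/\big(2\Lambda(4+e_{k-1}/v)\big)$. Hence

$$\lambda\le\frac{\beta}{S^2}\Big(1+\frac{e_{k-1}}{4v}\Big).$$

Using $4v\ge\lambda$ and $v\ge\varepsilon$, respectively, we obtain

$$e_k\le\beta+\sqrt{\beta e_{k-1}},\qquad e_k\le\beta\Big(1+\frac{e_{k-1}}{4\varepsilon}\Big).\tag{2}$$

If $\beta\le1$, the first claim follows by induction from $e_0\le1$ and $1+\sqrt3\le3$. If $\beta>1$, it follows from $e_J\le2$.

The first claim implies the second when $\beta\ge\varepsilon^2$. When $\beta<\varepsilon^2$, the second inequality in (2) gives $e_1\le\beta/\varepsilon\le\varepsilon$. By induction, it then gives $e_k\le\frac54\beta\le\varepsilon$ for all $k\ge2$. ∎

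**Corollary 5 (a bound without $K$)** *For every $\mathcal Y$ and $R$, some $R$-round reduction satisfies*

$$\mathrm{reg}(g)\le\mathrm{poly}(m)\,r^{1-2^{-R}}+2^{-m}.$$

**Proof** Run Algorithm 1 for every $t^*=\theta[i]$, with $J=R$ and $\varepsilon=2^{-m}/(2m)$. Each round picks $i$ uniformly and uses the signed weight $(\mathbf w[i]-s)/2$. Predict a label that is cheapest under the vector $\mathbf t$ of estimates. Its regret is at most $\|\mathbf t-\theta\|_1$. The values of $\beta$ average to at most $16S^2\Lambda r$. By concavity, the expected regret is at most $2m\varepsilon+3m(16S^2\Lambda r)^{1-2^{-R}}$. ∎

A linear bound must hold at every scale, however small. We therefore probe ratios of cost differences instead of the costs themselves. Algorithm 2 takes $P$ lists, each containing at most $L$ vectors from $[-1,1]^m$. It uses $J+1$ rounds, and each round first picks a list $F$ uniformly.

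**Algorithm 2: Refinement**

1. Train uniformly on $(\mathbf u-\mathbf u')/2$ for all pairs of items $\mathbf u,\mathbf u'$ in $\pm F$. Let $\mathbf v_F$ be the item most often declared larger.
2. Pick $\mathbf b\in F$ uniformly in each of the $J$ remaining rounds. Run Algorithm 1 for each pair $(F,\mathbf b)$, with $(\mathbf b-s\mathbf v_F)/2$ as the subtask for threshold $s$.
3. Return the final estimates $t_{F,\mathbf b}$.

**Theorem 6 (refinement)** *Let $N_F=\max_{\mathbf b\in F}|\langle\mathbf b,\theta\rangle|$. There is a random variable $Z\ge0$ with*

$$\mathbb EZ\le240\,PL^3S^2\Lambda\,\varepsilon^{-2^{1-J}}\,r$$

*such that, for every list $F$ and every $\mathbf a=\sum_{\mathbf b\in F}\lambda_{\mathbf b}\mathbf b$ with all $|\lambda_{\mathbf b}|\le1$,*

$$\Big|\langle\mathbf a,\theta\rangle-N_F\sum_{\mathbf b\in F}\lambda_{\mathbf b}t_{F,\mathbf b}\Big|\le2\varepsilon\|\lambda\|_1N_F+Z.\tag{3}$$

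**Proof** Inequality (3) holds for

$$Z=\sum_F\sum_{\mathbf b\in F}\big(|\langle\mathbf b,\theta\rangle-N_Ft_{F,\mathbf b}|-2\varepsilon N_F\big)_+ .$$

Lists with $N_F=0$ contribute nothing. Fix any other list, and let $r_F$ be the total binary regret conditional on picking it. Step 1 has at most $2L^2$ subtasks. By (1) and Lemma 3,

$$0\le\Delta:=N_F-\langle\mathbf v_F,\theta\rangle\le8L^2r_F .$$

For $\mathbf b\in F$, put $t^*=\langle\mathbf b,\theta\rangle/N_F$. Then $N_F(t^*-s)$ differs from $\langle\mathbf b-s\mathbf v_F,\theta\rangle$ by at most $\Delta$. If $r_{F,\mathbf b}$ is the total regret of step 2 conditional on $(F,\mathbf b)$, it follows that

$$N_F\max_k\eta_k\le2r_{F,\mathbf b}+\Delta .$$

The right-hand sides sum over $\mathbf b$ to at most $10L^3r_F$. Apply the second bound of Theorem 4, and use $\sum_Fr_F\le Pr$. ∎

## 4. Cost-sensitive Two-versus-two

### 4.1. Cost-sensitive One-versus-one

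In our notation, CSOVO trains uniformly on the differences $\mathbf y-\mathbf y'$ and predicts by voting. By (1) and Lemma 3, its ratio is at most $K(K-1)$. The ratio is large because each comparison carries very little weight.

### 4.2. Cost-sensitive Two-versus-two

We instead use the first round to compare the differences with each other. Those comparisons identify a few differences from which all the others can be assembled with almost no cancellation. Every subtask of Algorithm 3 compares a mixture of two labels with another such mixture.

**Algorithm 3: Cost-sensitive Two-versus-two** (for $R\ge3$)

1. Let $\mathcal A$ be the set of nonzero differences of labels. Train uniformly on $(\mathbf a-\mathbf a')/2$ for all unordered pairs in $\mathcal A$.
2. Repeatedly find the remaining vector $\mathbf a$ that is most often declared larger than the other remaining vectors, and remove both $\mathbf a$ and $-\mathbf a$.
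3. Scan the chosen vectors in reverse order of removal. Keep a vector if it is not a $\{0,\pm1\}$-combination of those already kept. Call the kept vectors $\mathbf b_1,\dots,\mathbf b_L$.
4. Run Algorithm 2 on the lists $F_l=(\mathbf b_1,\dots,\mathbf b_l)$ for $l\le L$, with $J=R-2$ and $\varepsilon=1/(4LK^4)$.
5. For each pair $\{\mathbf y,\mathbf y'\}$, let $F$ be the list of kept vectors just after $\pm(\mathbf y-\mathbf y')$ was scanned. Write $\mathbf y-\mathbf y'=\sum_{\mathbf b\in F}\lambda_{\mathbf b}\mathbf b$ with $\lambda_{\mathbf b}\in\{0,\pm1\}$. Vote for $\mathbf y$ if $\sum_{\mathbf b}\lambda_{\mathbf b}t_{F,\mathbf b}<0$, and for $\mathbf y'$ otherwise.
6. Return a label with the most votes.

Steps 2 and 3 are carried out separately for each $\mathbf x$, and they need no training.

### 4.3. Theoretical Guarantee

**Theorem 7 (upper bound)** *For every $\mathcal Y\subseteq\{0,1\}^m$ and every $R\ge1$, there is an $R$-round reduction with ratio $\mathrm{poly}(m)\,K^{32/2^R}$.*

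**Proof** CSOVO covers $R\le2$. For $R\ge3$, consider Algorithm 3.

We bound $L$ by a pigeonhole argument like that of Kane et al. (2019). Suppose that two distinct subsets of the kept vectors had the same sum. The last vector in their symmetric difference would then be a $\{0,\pm1\}$-combination of earlier ones, and would not have been kept. Thus $2^L\le(2L+1)^m$, which gives $L=O(m\log m)$.

Step 1 has at most $K^4/2$ subtasks. By (1), each vote in step 2 satisfies Lemma 3 with $\tau=K^4r_1$. The remaining set is always symmetric about the origin. Hence, for $\mathbf a=\mathbf y-\mathbf y'$ and its list $F$ in step 5,

$$N_F\le|\langle\mathbf a,\theta\rangle|+2K^4r_1 .$$

If the vote for this pair goes to the strictly more expensive label, then (3) gives

$$|\langle\mathbf a,\theta\rangle|\le2\varepsilon LN_F+Z\le\tfrac12|\langle\mathbf a,\theta\rangle|+r_1+Z .$$

Every wrong vote therefore concerns a cost difference of at most $2r_1+2Z$. By Lemma 3, the returned label has regret at most $4r_1+4Z$.

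It remains to bound $\mathbb EZ$ by Theorem 6. Here $P=L$, and $S^2\Lambda=O(m^3)$ because $K\le2^m$. Finally,

$$\varepsilon^{-2^{1-J}}=(4LK^4)^{2^{3-R}}\le4L\,K^{32/2^R}.\qquad∎$$

### 4.4. A Sibling Algorithm with Polynomial Training Time

Algorithm 3 still enumerates pairs of labels. Its sorting steps can be replaced by the lattice-based decomposition of Frank and Tardos (1987), run on the answers of the first classifier. We count an evaluation of a binary classifier, or a draw of a real threshold, as one step.

**Theorem 8 (efficient reduction)** *There is a reduction with $4\log_2m+O(1)$ rounds and ratio $\mathrm{poly}(m)$ for every $\mathcal Y\subseteq\{0,1\}^m$. Its subtasks do not depend on $\mathcal Y$, and each binary example is created in time $\mathrm{poly}(m)$. A prediction takes time $\mathrm{poly}(m)$ plus one minimization of a linear cost over $\mathcal Y$.*

Appendix A gives the algorithm and the proof. The final minimization would be needed even if $\theta(\mathbf x)$ were known exactly.

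## 5. Lower Bound

In the *pairwise multi-label task*, a prediction is a set of tags $\mathbf z\in\{0,1\}^n$. There is one base cost for each tag and one for each pair of tags. Thus

$$\mathbf y(\mathbf z)=(z_iz_{i'})_{i\le i'},\qquad K=2^n,\qquad m=n(n+1)/2 .$$

**Theorem 9 (lower bound)** *Let $n\ge2$ and $R\ge1$ satisfy $2^{R+1}\log_2n\le n$, and let $1-2^{-R}\le\alpha\le1$. If an $R$-round reduction for the pairwise multi-label task always satisfies $\mathrm{reg}(g)\le Cr^\alpha+2^{-m}$, then*

$$C\ge\frac{K^{(\alpha-1+2^{-R})/4}}{1032\,R\,n^{12}} .$$

The idea is to build the cost at $R$ successively finer scales. Each scale narrows the set of tied labels by random linear equations, which the subtasks of the corresponding round cannot anticipate. The learner of that round can then ignore all finer scales at almost no regret.

**Proof** The assumption forces $n\ge16$. Put

$$h=\Big\lfloor\frac n{2^{R+1}\log_2n}\Big\rfloor,\qquad\rho=n^{-h2^R},\qquad\rho_k=\rho^{1-2^{-k}},\qquad n_k=h2^{R-k}.$$

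Then $K^{-1/2}\le\rho\le K^{-1/4}$ and $\sum_{k=1}^Rn_k\le n/8$. Moreover,

$$\rho_k^2/\rho_{k-1}=\rho_k\,n^{-n_k}=\rho.\tag{4}$$

*Distributions.* We use a single input $\mathbf x$. For $\phi\in[-1,1]^m$, let $\mathcal D_\phi$ give $\mathbf w=\pm\mathbf e_p$ probability $(1\pm\phi[p])/(2m)$, for each coordinate $p$. Its mean is $\phi/m$. The expected signed weight of a subtask $j$ is an affine function

$$G_j(\phi)=G_j(\mathbf 0)+\langle\gamma_j,\phi\rangle,\qquad\gamma_j[p]=\frac{a_j(\mathbf e_p)-a_j(-\mathbf e_p)}{2m}.$$

By Definition 2, $\mathbb E_j\|\gamma_j\|_1\le1$ in every round.

*Random costs.* For a polynomial $\pi(\mathbf z)$ of degree at most two, let $[\pi]\in\mathbb R^m$ be its coefficient vector after replacing $z_i^2$ by $z_i$ and dropping the constant term. Initially, all of $\{0,1\}^n$ survives. Stage $k$ creates $n_k$ equations, one after another, as follows.

- Draw $\mathbf u$ uniformly from $\{0,\dots,n-1\}^n$.
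- Let $d$ be a most frequent value of $\langle\mathbf u,\mathbf z\rangle$ among the survivors. Put $\ell(\mathbf z)=\langle\mathbf u,\mathbf z\rangle-d$, and retain the survivors with $\ell(\mathbf z)=0$.
- Draw $\zeta_0,\dots,\zeta_n$ independently and uniformly from $[-\frac1{n+1},\frac1{n+1}]$, and put
$$\pi(\mathbf z)=\ell(\mathbf z)\Big(\ell(\mathbf z)+\zeta_0+\sum_i\zeta_iz_i\Big).$$

Let $\xi_k$ be the sum of $[\pi]/(8n^5)$ over the equations of stage $k$, and let $\phi_k=\sum_{i\le k}\rho_{i-1}\xi_i$.

Since $\ell$ is integer-valued, $\pi\ge\ell^2-|\ell|\ge0$ on $\{0,1\}^n$. Every $\pi$ vanishes on the final survivors, so all of them are optimal under $\phi_R$. Each equation retains at least a fraction $n^{-2}$ of the survivors. Their final number is thus at least $2^nn^{-2h(2^R-1)}>1$.

Choose a coordinate $p$ on which two surviving labels differ. Draw an independent uniform sign, and put

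$$\phi=\phi_R\pm\tfrac12\rho_R\mathbf e_p .$$

The coefficients of each factor of $\pi$ have absolute sum at most $2n^2$. Hence $\sum_k\|\xi_k\|_\infty\le1/16$, which gives

$$\|\phi\|_\infty\le\tfrac12,\qquad\|\phi-\phi_k\|_\infty\le\rho_k.\tag{5}$$

The true distribution is $\mathcal D_\phi$. In round $k$, the learner answers $f_k(j)=\operatorname{sign}G_j(\phi_k)$, with $\operatorname{sign}0=+1$.

*Cost-sensitive regret.* The classifiers, and therefore the decoded label, are independent of the final sign. For one of the two signs, the decoded label is worse than a survivor by at least $\rho_R/(2m)$. Thus

$$\mathbb E\,\mathrm{reg}(g)\ge\frac{\rho_R}{4n^2}.\tag{6}$$

*Binary regret.* Condition on the stages before $k$. They determine the subtasks of round $k$. Fix one subtask and drop its index. By (5), its regret is at most

$$\|\gamma\|_1\rho_k\cdot\mathbf 1\big\{|G(\phi_k)|\le\|\gamma\|_1\rho_k\big\}.\tag{7}$$

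We may assume $\gamma\ne\mathbf 0$. To bound the probability of the event in (7), rescale $G$ so that $\|\gamma\|_\infty=1$. Index $\gamma$ symmetrically by pairs of tags.

Given all the vectors $\mathbf u$ of stage $k$, the value $G(\phi_k)$ is affine in the independent variables $\zeta$ of that stage. For one equation, the coefficients of $\zeta_0$ and $\zeta_{i'}$ are $\rho_{k-1}/(8n^5)$ times

$$A_0=\sum_iu_i\gamma_{ii},\qquad A_{i'}=\sum_iu_i\gamma_{ii'}-d\,\gamma_{i'i'} .$$

Call the equation *good* if one of these numbers has absolute value at least $1/(8n^2)$. There are two cases.

- Some $|\gamma_{ii}|\ge1/(4n^2)$. Given the other entries of $\mathbf u$, at most one value of $u_i$ makes $|A_0|<1/(8n^2)$.
- All diagonal entries are smaller than $1/(4n^2)$ in absolute value. Then $|\gamma_{ii'}|=1$ for some $i\ne i'$, and $|d\,\gamma_{i'i'}|<1/4$. Given the other entries of $\mathbf u$, at most one value of $u_i$ makes the sum in $A_{i'}$ smaller than $1/2$ in absolute value. Every other value gives $|A_{i'}|\ge1/4$.

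In both cases, the equation is good outside an event of probability at most $1/n$ that depends only on its own $\mathbf u$. Stage $k$ therefore has a good equation except with probability $n^{-n_k}$.

Given a good equation, some variable $\zeta$ enters $G(\phi_k)$ with slope at least $\rho_{k-1}/(64n^7)$ in absolute value. That variable has density at most $n$. Since $\|\gamma\|_1\le n^2$, the event in (7) then has conditional probability at most $128n^{10}\rho_k/\rho_{k-1}$.

Undo the rescaling and average over the subtasks. By (4),

$$\mathbb E\,r_k\le\rho_k\Big(n^{-n_k}+128n^{10}\frac{\rho_k}{\rho_{k-1}}\Big)\le129\,n^{10}\rho .$$

*Combining the bounds.* Because $\rho_R\ge2^{-n/2}$ and $n\ge16$, the term $2^{-m}$ is at most half of the right-hand side of (6). Taking expectations in the assumed guarantee and applying Jensen's inequality,

$$\frac{\rho^{1-2^{-R}}}{8n^2}\le C\,(129Rn^{10}\rho)^\alpha\le129\,CRn^{10}\rho^\alpha .$$

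The theorem follows from $\rho\le K^{-1/4}$. ∎

Some authors divide $r_k$ by the mean weight of its round, as in rejection sampling (Zadrozny et al., 2003). The proof bounds the conditional expectation of $r_k$ by $129n^{10}\rho\,\mathbb E_j\|\gamma_j\|_1$. By (5), $\mathbb E_j\|\gamma_j\|_1$ is at most twice the mean weight. That convention thus changes Theorem 9 by at most a factor of two.

**Corollary 10 (optimal rounds and exponent)** *For the pairwise multi-label task, the following hold.*

*(a) There is an absolute constant $c$ such that, whenever $n^c\le C\le K$, the least number of rounds $R$ that achieves ratio $C$ satisfies*

$$\log_2\frac{\log K}{\log C}-3\;\le\;R\;\le\;\log_2\frac{\log K}{\log C}+7 .$$

*(b) For fixed $R$, the largest $\alpha\le1$ for which $R$ rounds can guarantee $\mathrm{reg}(g)\le\mathrm{poly}(m)\,r^\alpha+2^{-m}$ is $1-2^{-R}$.*

**Proof** For (a), choose $c$ so that the polynomial in Theorem 7 is at most $\sqrt C$ and $1032n^{13}\le C$. Theorem 7 then gives ratio $C$ as soon as $2^R\ge64\log K/\log C$.

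Conversely, suppose that $R$ rounds achieve ratio $C$. If Theorem 9 applies, then $R\le n$, and $\alpha=1$ gives $K^{2^{-R}/4}\le C^2$. Otherwise, $2^R>n/(2\log_2n)$. Both cases imply $2^R\ge\log K/(8\log C)$.

Part (b) combines Corollary 5 with Theorem 9. ∎

In particular, every one-round reduction for this task has ratio $K^{\Omega(1)}$, so no choice of code, weights or decoder removes the polynomial dependence of CSOVO on $K$. The number of rounds in Theorem 8 is optimal up to a constant factor.

## 6. Conclusion

We determined the worst-case trade-off between training rounds and regret when decomposable cost-sensitive classification is reduced to binary classification. With $R$ rounds, the optimal ratio is $K^{\Theta(2^{-R})}$ up to factors polynomial in the number of base costs. Logarithmically many rounds in $m$ also suffice to make training efficient while keeping a linear bound.

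The results are theoretical, and the polynomial factors in our upper bounds are large. The reductions also rely on one classifier per round generalizing across a very large family of subtasks. It remains open to close the gap between the constants $32$ and $1/4$, and to find the exact number of rounds for particular label sets such as paths and matchings.

## References

Miklós Ajtai, Vitaly Feldman, Avinatan Hassidim, and Jelani Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

Alina Beygelzimer, Varsha Dani, Tom Hayes, John Langford, and Bianca Zadrozny. Error limiting reductions between classification tasks. In *ICML*, 2005.

Alina Beygelzimer, John Langford, and Pradeep Ravikumar. Error-correcting tournaments. In *ALT*, 2009.

Alina Beygelzimer, Hal Daumé III, John Langford, and Paul Mineiro. Learning reductions that really work. *Proceedings of the IEEE*, 104(1), 2016.

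Yuzhou Cao, Han Bao, Lei Feng, and Bo An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*, 2025.

András Frank and Éva Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1), 1987.

Rafael Frongillo and Bo Waggoner. Surrogate regret bounds for polyhedral losses. In *NeurIPS*, 2021.

Daniel M. Kane, Shachar Lovett, and Shay Moran. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM*, 66(3), 2019.

H. G. Landau. On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15, 1953.

John Langford and Alina Beygelzimer. Sensitive error correcting output codes. In *COLT*, 2005.

John Langford and Bianca Zadrozny. Estimating class membership probabilities using classifier learners. In *AISTATS*, 2005.

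Arjen K. Lenstra, Hendrik W. Lenstra, and László Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 1982.

Hsuan-Tien Lin. Reduction from cost-sensitive multiclass classification to one-versus-one binary classification. In *ACML*, pages 371–386, 2014.

Friedhelm Meyer auf der Heide. A polynomial linear search algorithm for the n-dimensional knapsack problem. *Journal of the ACM*, 31(3), 1984.

Mehryar Mohri and Yutao Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Anton Osokin, Francis Bach, and Simon Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. In *NeurIPS*, 2017.

Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

Harish G. Ramaswamy, Shivani Agarwal, and Ambuj Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In *NeurIPS*, 2013.

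Leslie G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3), 1975.

Yao-Yuan Yang, Kuan-Hao Huang, Chih-Wei Chang, and Hsuan-Tien Lin. Cost-sensitive reference pair encoding for multi-label learning. arXiv:1611.09461, 2016.

Bianca Zadrozny, John Langford, and Naoki Abe. Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.

## Appendix A. Proof of Theorem 8

We use the following result (Lenstra et al., 1982, Proposition 1.39). Given rationals $s_1,\dots,s_m$ and $\eta\in(0,1)$, one can find in polynomial time integers $p_1,\dots,p_m,q$ with

$$|qs_i-p_i|\le\eta\quad\text{for all }i,\qquad1\le q\le2^{m(m+1)/4}\eta^{-m}.$$

**Proof** Take $\eta=1/(8m)$, and define

$$\bar q=2^{m^2}(8m)^m,\quad B=\lceil\log_2(8m\bar q)\rceil,\quad Q=2^{B+1}(2\bar q)^m,\quad T=Q(2Q+1)^m .$$

*The first round.* Train uniformly on $\mathbf u/Q$ for $\mathbf u\in\{-Q,\dots,Q\}^m$. By (1), a wrong answer on such an integer vector implies $|\langle\mathbf u,\theta\rangle|\le\tau:=Tr_1$.

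*Decomposition.* The following procedure only evaluates the first classifier. It maintains integer vectors $\mathbf g_1,\dots,\mathbf g_m$, initially $\mathbf e_1,\dots,\mathbf e_m$. Let $W_1=\mathbb R^m$. While some $\mathbf g_i$ is nonzero, perform stage $l=1,2,\dots$ as follows.

1. Among the nonzero vectors $\pm\mathbf g_i$, select the largest by pairwise voting. Call it $\mathbf v=\sigma\mathbf g_{i_0}$, where $\sigma\in\{\pm1\}$.
2. Put $s_{i_0}=\sigma$, and put $s_i=0$ whenever $\mathbf g_i=\mathbf 0$. For each other $i$, bisect $[-1,1]$ using the answers on $2^B(\mathbf g_i-s\mathbf v)$ until an interval $[s_i,s_i+2^{-B}]$ remains.
3. Compute $\mathbf p_l$ and $q_l\le\bar q$ with $\|q_l\mathbf s-\mathbf p_l\|_\infty\le\eta$.
4. Replace each $\mathbf g_i$ by $q_l\mathbf g_i-\mathbf p_l[i]\mathbf v$, and put $W_{l+1}=W_l\cap\mathbf p_l^\perp$.

Zero vectors remain zero, and $\mathbf g_{i_0}$ becomes zero. There are thus at most $m$ stages. Each stage multiplies the largest entry by at most $2\bar q$, so all queried vectors have entries at most $Q$ in absolute value.

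By induction, at the start of stage $l$,

$$\sum_i\mathbf a[i]\,\mathbf g_i=D_l\,\mathbf a\quad\text{for all }\mathbf a\in W_l,\qquad\text{where }D_l=q_1\cdots q_{l-1}.\tag{8}$$

In particular, the subspace after the last stage is $\{\mathbf 0\}$.

Let $H=\max_i|\langle\mathbf g_i,\theta\rangle|$ at the start of stage $l$. Lemma 3 gives $H-2\tau\le\langle\mathbf v,\theta\rangle\le H$. Each endpoint of a final bisection interval is either $\pm1$ or a queried threshold. Therefore, for every $i$,

$$|\langle\mathbf g_i,\theta\rangle-s_iH|\le2^{-B}H+3\tau .$$

Put $\kappa_l=H/(q_lD_l)$. Combining the last inequality with step 3 and (8) gives

$$|\langle\mathbf a,\theta\rangle-\kappa_l\langle\mathbf a,\mathbf p_l\rangle|\le\|\mathbf a\|_1\Big(\frac{\kappa_l}{4m}+3\tau\Big)\qquad\text{for }\mathbf a\in W_l.\tag{9}$$

*Refinement.* Let $\Pi_l$ be the orthogonal projection onto $W_l$. Run Algorithm 2 on the lists $(\Pi_l\mathbf e_1,\dots,\Pi_l\mathbf e_m)$, with

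$$\varepsilon=\frac1{48m^3\bar qT},\qquad J=1+\lceil\log_2\log_2(1/\varepsilon)\rceil .$$

Since $\log(1/\varepsilon)=O(m^4)$, the total number of rounds is $J+2\le4\log_2m+O(1)$. Also $\varepsilon^{-2^{1-J}}\le2$, so Theorem 6 gives $\mathbb EZ\le\mathrm{poly}(m)\,r$.

Write $\mathbf t_l$ for the vector of estimates of list $l$, and $N_l=\|\Pi_l\theta\|_\infty$. Applying (8) to $\Pi_l\mathbf e_i$ shows that $N_l\le m\bar q\kappa_l$. Inequality (3) becomes

$$|\langle\mathbf a,\theta\rangle-N_l\langle\mathbf a,\mathbf t_l\rangle|\le2\varepsilon\|\mathbf a\|_1N_l+Z\qquad\text{for }\mathbf a\in W_l\text{ with }\|\mathbf a\|_\infty\le1.\tag{10}$$

*Prediction.* Say that stage $l$ is *confirmed* if some $\lambda\ge0$ satisfies

$$|\langle\mathbf a,\lambda\mathbf t_l-\mathbf p_l\rangle|\le\frac{\|\mathbf a\|_1}{2m}\qquad\text{for all }\mathbf a\in W_l .$$

By duality, this asks whether $\lambda\mathbf t_l-\mathbf p_l$ can lie within $\ell_\infty$-distance $1/(2m)$ of $W_l^\perp$, which is a linear program.

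Let $l^*$ be the first unconfirmed stage. Predict a label $\hat{\mathbf y}$ that lexicographically minimizes

$$\big(\langle\mathbf p_1,\mathbf y\rangle,\dots,\langle\mathbf p_{l^*-1},\mathbf y\rangle,\langle\mathbf t_{l^*},\mathbf y\rangle\big).$$

If every stage is confirmed, use all the vectors $\mathbf p_l$ instead. These vectors are rational with $\mathrm{poly}(m)$ bits, so one linear cost with $\mathrm{poly}(m)$ bits implements the lexicographic order. All other steps take polynomial time.

*Regret.* Let $\mathbf y^*$ be optimal and $\mathbf a=\hat{\mathbf y}-\mathbf y^*$. We may assume $\mathbf a\ne\mathbf 0$. We claim that some stage $l$ satisfies

$$\mathbf a\in W_l,\qquad\langle\mathbf a,\mathbf t_l\rangle\le0,\qquad\kappa_l\le8m(Z+3\tau).\tag{11}$$

Suppose first that $\mathbf a$ is not orthogonal to all the vectors $\mathbf p_l$ used in the prediction. Take the first $l$ with $\langle\mathbf a,\mathbf p_l\rangle\ne0$. Then $\mathbf a\in W_l$ and $\langle\mathbf a,\mathbf p_l\rangle\le-1$. The stage is confirmed and $\|\mathbf a\|_1\le m$, so $\langle\mathbf a,\mathbf t_l\rangle<0$. Since $\langle\mathbf a,\theta\rangle\ge0$, inequality (9) gives $\kappa_l\le\kappa_l/4+3m\tau$. This proves (11).

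Otherwise, $l^*$ exists, and $l=l^*$ satisfies the first two conditions in (11). If $\kappa_l=0$, it satisfies the third as well. If $\kappa_l>0$, the choice $\lambda=N_l/\kappa_l$ fails to confirm the stage. By (9) and (10), some $\mathbf a'\in W_l$ with $\|\mathbf a'\|_1=1$ then satisfies

$$\frac{\kappa_l}{2m}<|\langle\mathbf a',N_l\mathbf t_l-\kappa_l\mathbf p_l\rangle|\le2\varepsilon N_l+Z+\frac{\kappa_l}{4m}+3\tau .$$

Because $2\varepsilon N_l\le\kappa_l/(8m)$, the third condition follows.

Finally, (10) and (11) give

$$\langle\mathbf a,\theta\rangle\le2\varepsilon mN_l+Z\le16\varepsilon m^3\bar q\,(Z+3\tau)+Z\le2Z+r_1 .$$

Taking expectations proves $\mathrm{reg}(g)\le\mathrm{poly}(m)\,r$. ∎
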